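# The Sharp Sample Complexity of DIF Estimation without Anchor Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Scores on a test can be compared across groups only if its items work alike in those groups. Differential item functioning (DIF) analysis checks this, but DIF effects are confounded with group differences in the latent trait. Chen, Li, Ouyang and Xu removed the confounding with a minimal $L_1$ condition and proved consistency for a fixed test. We determine how much data that condition requires. Suppose that there are $J\ge3$ items and that the condition holds with margin $\kappa$. Estimating all DIF effects to within $\varepsilon$, with probability $1-\delta$, requires a number of respondents of exact order
$$\frac{\log(J/\delta)}{\varepsilon^2}+\frac{J\log(1/\delta)}{\kappa^2}.$$
One estimator attains this order without knowing $\kappa$, $\varepsilon$ or $\delta$, even when the number of items is exponential in the number of respondents. It uses complex random multipliers to make the incidental-parameter bias in the item slopes exponentially small. We also obtain simultaneous confidence intervals that are valid in finite samples at every margin. When the test length is at least a constant multiple of the logarithm of the sample size, the same error bound holds with unknown trait distributions.

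## 1 Introduction

An instrument is measurement invariant if respondents with the same trait level answer it in the same way, whatever their group. Items that violate this requirement are said to show differential item functioning (DIF). They are hard to find because the trait is measured by the very items under suspicion.

Classical procedures assume that some DIF-free anchor items are known (Thissen et al., 1993). Purification (Kopf et al., 2015), regularization (Belzak and Bauer, 2020) and robust scaling (Halpin, 2024) use the data instead. Wallin and Huang (2026) give a recent review.

Chen et al. (2023) identify a multiple indicators, multiple causes (MIMIC) model by requiring the true DIF vector to have minimal $L_1$ norm among equivalent models. This is the ML1 condition. Their main theorem gives consistency as the sample size $N$ grows, with the test length $J$ and the parameters fixed, under regularity conditions on the likelihood. Later work covers many groups (Ouyang et al., 2025) and factor models in which both $N$ and $J$ diverge (Ouyang et al., 2024). These results are asymptotic. They do not determine the necessary sample size, or its dependence on how narrowly the ML1 condition holds.

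This paper settles that question in the model of Chen et al., with bounded parameters. Let $\kappa$ be the slack in the ML1 condition. Accuracy $\varepsilon$ for all items, at confidence $1-\delta$, is attainable if and only if, up to constant factors,
$$N\gtrsim \frac{\log(J/\delta)}{\varepsilon^2}+\frac{J\log(1/\delta)}{\kappa^2}.\tag{1}$$
The first term is the usual cost of estimating $J$ effects. The second is the cost of deciding which of the equivalent models has minimal $L_1$ norm.

That decision depends on signed sums of the $J$ unknown item slopes. Controlling the slopes one at a time leads to the requirement $N\gtrsim J^2\log J/\kappa^2$. At $\kappa=\sqrt J$ this means $J\log J$ respondents, whereas (1) shows that order $\log J$ is enough. To attain (1), the slope errors must cancel across items. We therefore construct slope estimates whose biases do not accumulate.

Section 2 describes the model. Section 3 gives the estimator, its error bound, the lower bounds and the confidence intervals. Section 4 discusses related works and removes the normality assumption, and Section 5 concludes. All proofs are in the Appendix.

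## 2 A MIMIC Formulation of DIF

There are $N$ independent respondents and $J\ge3$ binary items. Respondent $i$ has responses $Y_i=(Y_{i1},\dots,Y_{iJ})$, a latent trait $\theta_i$, and a nonrandom group label $g_i$. The label is $0$ for the reference group and $1$ for the focal group.

### 2.1 Measurement Model

Write $\Lambda(u)=e^u/(1+e^u)$. Given $\theta_i$, the responses are independent and
$$P(Y_{ij}=1\mid\theta_i)=\Lambda(a_j\theta_i+d_j+\gamma_jg_i).\tag{2}$$
The parameter $\gamma_j$ is the DIF effect of item $j$.

### 2.2 Structural Model

The trait follows $N(0,1)$ in the reference group and $N(\beta,\sigma^2)$ in the focal group. Let $\Xi$ collect $\beta$, $\sigma^2$ and all $a_j,d_j,\gamma_j$. Fix a known $B\ge3$. We assume that each group has at least $N/B$ members and that
$$B^{-1}\le|a_j|,\sigma\le B,\qquad |d_j|,|\gamma_j|,|\beta|\le B,\qquad a_1>0.\tag{3}$$
The last restriction orients the trait. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $B$ and may change between occurrences.

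In the reference group, for $j\neq1$, $\operatorname{Cov}(Y_{i1},Y_{ij})$ has the sign of $a_j$ and modulus at least $c$. Sample covariances thus recover all signs with probability at least $1-CJe^{-cN}$. Reversing the negatively keyed items then gives the same estimate as if the signs were known, and this failure probability is absorbed in all results below. We therefore take $a_j>0$ from now on.

### 2.3 Model Identifiability

Replacing $(\beta,\gamma_j)$ by $(\beta+b,\gamma_j-a_jb)$ does not change the law of the data. With $h(b)=\sum_j|\gamma_j-a_jb|$, the ML1 condition is
$$h(0)<h(b)\quad\text{for all }b\ne0.\tag{4}$$
Equivalently, $\beta$ is the unique median of the numbers
$$r_j=\beta+\gamma_j/a_j$$
with weights $a_j$. Let $\mathcal P$ be the set of parameters satisfying (3) and (4).

## 3 Proposed Method

### 3.1 The Margin of the Minimal $L_1$ Condition

Let $h'_-$ and $h'_+$ be the one-sided derivatives of the convex function $h$. Define the *margin*
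$$\kappa(\Xi)=\min\{h'_+(0),-h'_-(0)\}=\sum_{j:\gamma_j=0}|a_j|-\Big|\sum_{j:\gamma_j\ne0}a_j\operatorname{sign}(\gamma_j)\Big|.\tag{5}$$
Condition (4) holds exactly when $\kappa(\Xi)>0$. This is Proposition 1 of Chen et al. (2023). Put $\mathcal P(\kappa)=\{\Xi\in\mathcal P:\kappa(\Xi)\ge\kappa\}$.

To state a bound that needs no margin assumption, we also define
$$I(u)=\{b:h'_-(b)\le u,\ h'_+(b)\ge-u\},\qquad \Delta(u)=\sup_{b\in I(u)}|b|.\tag{6}$$
Thus $\Delta(u)$ measures how far the weighted median can move when the balance of the weights changes by $u$. We have $\Delta(u)=0$ exactly when $u<\kappa(\Xi)$. The interval $I(u)$ is compact if $u<\sum_ja_j$, and is the whole line otherwise.

### 3.2 Parameter Estimation

We first estimate each parameter by moments. We then construct more accurate weights for the median.

**Initial estimates.** Standardize the trait within each group. Item $j$ then has slope and intercept $(a_j,d_j)$ in the reference group and $(\sigma a_j,d_j+a_jr_j)$ in the focal group. Both pairs lie in $\mathcal K=[B^{-2},B^2]\times[-2B^2,2B^2]$.

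Split each group into three equal parts, discarding any remainder. On the first part, compute the three means and three pairwise product moments of the items $\{1,2,\max(j,3)\}$. Fit them by minimizing the largest discrepancy over $\mathcal K^3$, and keep the fitted pair of item $j$. Call it $(\tilde a_j,\tilde d_j)$ in the reference group and $(\tilde a'_j,\tilde d'_j)$ in the focal group. Set
$$\tilde\sigma=\tilde a'_1/\tilde a_1,\qquad \tilde r_j=(\tilde d'_j-\tilde d_j)/\tilde a_j.$$

**Proposition 1.** *Let $N\ge3B$ and $\omega\ge1$. With probability at least $1-e^{-\omega}$, all of $\tilde a_j,\tilde d_j,\tilde r_j,\tilde\sigma^2$ have error at most $C\sqrt{(\omega+\log J)/N}$.*

**A score with small bias.** A *multiplier* is a complex variable $z=2e^{\mathrm i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. It satisfies
$$|z|=2,\qquad Ez=1,\qquad Ez^m=0\quad(m\ge2).\tag{7}$$
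Bias in a nonlinear estimator comes from Taylor terms that use one observation more than once. Weighting observations by multipliers removes those terms in expectation.

Consider one group, with response functions $P_j(\theta)=\Lambda(a_j\theta+d_j)$ and average $\tau=J^{-1}\sum_jP_j$. Let $\tilde p_{jl}$, $l=0,1$, be starting guesses for $P_j$ at two trait levels. For a small constant $\rho$, we seek a correction $x$ in
$$D=\{x\in\mathbb C^{J\times2}:\|x\|_\infty<\rho\}.$$
Define
$$\begin{aligned}w_j(x)&=\operatorname{logit}(\tilde p_{j1}+x_{j1})-\operatorname{logit}(\tilde p_{j0}+x_{j0}),\\ f_j(x,t)&=\Lambda\{\operatorname{logit}(\tilde p_{j0}+x_{j0})+t\,w_j(x)\}.\end{aligned}\tag{8}$$
Put $s_l=J^{-1}\sum_j\tilde p_{jl}$, $\theta^{(l)}=\tau^{-1}(s_l)$ and $\lambda=\theta^{(1)}-\theta^{(0)}$. The target correction is $x^*_{jl}=P_j(\theta^{(l)})-\tilde p_{jl}$. It satisfies
$$\sum_jx^*_{jl}=0,\qquad w_j(x^*)=\lambda a_j,\qquad f_j(x^*,t)=P_j(\theta^{(0)}+\lambda t).$$
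The common factor $\lambda$ does not affect a weighted median.

We call the start *admissible*, with constants $c_0,c_1>0$, if:

- **(S1)** $c_0\le\tilde p_{jl}\le1-c_0$ and $w_j(0)\ge c_0$ for all $j,l$.
- **(S2)** $\|x^*\|_\infty\le\rho/16$.
- **(S3)** $P(|\tau(\theta)-s_l|\le\rho/2)\ge c_1$ for $l=0,1$.

Let $m_{jl}=\partial_tf_j(0,l)$ and $m_l=J^{-1}\sum_jm_{jl}$. Fix $(j,l)$ and $y\in\{0,1\}^J$. For each $k\ne j$, independently draw $\xi_k\sim\text{Bernoulli}(1/2)$ and a multiplier $z'_k$, and set $\zeta_k=2(1-\xi_k)z'_k$. Set $\xi_j=\zeta_j=0$. Write $E_*$ for expectation over these draws. Define
$$U_1=\frac2J\sum_k\xi_k(y_k-\tilde p_{kl}),\quad U_2=\frac1J\sum_k\zeta_k(y_k-\tilde p_{kl}),\quad U_3=\frac1J\sum_k\zeta_km_{kl}-m_l.$$
With $\chi(u)=\min\{1,(2-u)_+\}$, put
$$W=\chi(|U_1|/\rho)\,\chi(|U_2|/(5\rho))\,\chi(|U_3|/\rho).$$
When $W>0$, let $\hat t$ be the fixed point in the disc $|t|<\rho':=240\rho/c_0^2$ of
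$$\Phi(t)=t+\frac1{Jm_l}\Big[\sum_k\zeta_k\{y_k-f_k(x,l+t)\}+\sum_kx_{kl}\Big].\tag{9}$$
It exists and is unique by the proof of Lemma 2. Finally, set
$$\varphi_{jl}(y;x)=E_*\big[W\{y_j-f_j(x,l+\hat t)\}\big],\qquad H_{jl}(y)=E_*W.\tag{10}$$
Informally, half of the other items select respondents near $\theta^{(l)}$, and the remaining half estimate their trait. The score is the resulting residual of item $j$.

We center the score by an array $\tilde\nu$. It is either zero or
$$\tilde\nu=E\varphi(Y^\circ;0),\tag{11}$$
where $Z\sim N(0,1)$ and, given $Z$, the $Y_j^\circ$ are independent Bernoulli variables with means $f_j(0,Z)$.

> **Algorithm 1 (weights).**
>
> **Input:** $\tilde p$ and $\tilde\nu$.
>
> **Step 1:** Let $\tilde\pi_{jl}$ be the average of $H_{jl}(Y_i)$ over the second part of the group.
>
> **Step 2:** Give the $n$ respondents of the third part independent multipliers $z_i$, and define
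> $$F_{jl}(x)=x_{jl}+\frac1{n\tilde\pi_{jl}}\sum_{i=1}^nz_i\{\varphi_{jl}(Y_i;x)-\tilde\nu_{jl}\}.\tag{12}$$
> Starting at $0$, apply $F$ exactly $\lceil\log_2(NJ)\rceil$ times. After each step, project every coordinate onto the disc of radius $\rho/2$. Call the result $\hat x(z)$. If some $\tilde\pi_{jl}=0$, take $\hat x(z)=0$.
>
> **Output:** $\hat w_j=\operatorname{Re}E_z\,w_j(\hat x(z))$.

**Proposition 2.** *Let the trait have any distribution, and let the start be fixed and admissible. There is a choice of $\rho$, depending only on $c_0$, and there are constants $J_0,C,c$, depending only on $B,c_0,c_1$, for which the following holds.*

*Let $J\ge J_0$, $\omega\ge1$ and $n\ge C(\omega+\log J)$. Then $\hat w_j>0$, $c\le\lambda\le C$, and*
$$\Gamma:=\|E\varphi(Y;x^*)-\tilde\nu\|_\infty\le Ce^{-cJ}.$$
*For each fixed $v\in[-1,1]^J$, with probability at least $1-Ce^{-\omega}$,*
$$\Big|\sum_jv_j(\hat w_j-\lambda a_j)\Big|\le C\sqrt{J\omega/n}+CJ\Gamma,\tag{13}$$
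$$\|\hat x(1,\dots,1)-x^*\|_\infty\le C\sqrt{(\omega+\log J)/n}+C\Gamma.\tag{14}$$

The essential feature of (13) is that it has no term of order $J/n$. Such a term would be left by biases of order $1/n$ in the individual slopes.

> **Algorithm 2 (estimator).**
>
> **Step 1:** Compute the initial estimates.
>
> **Step 2:** If $J<J_0$, take $\hat w_j=\tilde a_j$. Otherwise run Algorithm 1 on the reference group, with $\tilde p_{jl}=\Lambda(\tilde a_jl+\tilde d_j)$ and centering (11).
>
> **Step 3:** Let $\hat\beta$ minimize $\hat h(b)=\sum_j\hat w_j|\tilde r_j-b|$.
>
> **Output:** $\hat\Xi$, consisting of $\hat\beta,\tilde\sigma^2,\tilde a_j,\tilde d_j$ and $\hat\gamma_j=\tilde a_j(\tilde r_j-\hat\beta)$.

All tuning constants depend only on $B$. For $0<\delta\le1/8$, write
$$\varepsilon_N=\sqrt{\log(J/\delta)/N},\qquad u_N=\sqrt{J\log(1/\delta)/N}.$$

**Theorem 1.** *Let $J\ge3$, $0<\delta\le1/8$ and $N\ge C\log(J/\delta)$. For every $\Xi\in\mathcal P$, with probability at least $1-\delta$,*
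$$\|\hat\Xi-\Xi\|_\infty\le C\{\varepsilon_N+\Delta(Cu_N)\}.\tag{15}$$
*In particular, the error is at most $C\varepsilon_N$ whenever $\kappa(\Xi)>Cu_N$.*

For fixed $J$ and $\Xi$, this gives $\sqrt N$-consistency without assuming regularity conditions on the likelihood. The next theorem shows that both terms in (15) are needed.

**Theorem 2.** *Let $J\ge3$ and $0<\delta\le1/8$.*

*(a) Let $0<\kappa\le J/3$ and $0<\varepsilon<1/4$. Suppose that some estimator satisfies $P_\Xi(\|\hat\gamma-\gamma\|_\infty>\varepsilon)\le\delta$ for all $\Xi\in\mathcal P(\kappa)$. Then*
$$N\ge c\left\{\frac{\log(J/\delta)}{\varepsilon^2}+\frac{J\log(1/\delta)}{\kappa^2}\right\}.$$

*(b) Let $N\ge\log(1/\delta)$, and fix any $\Xi\in\mathcal P$, with its function $\Delta$. There is a parameter $\Xi'$ that satisfies (4), and (3) with $3B^3$ in place of $B$, with the following property. Under one of $\Xi$ and $\Xi'$, any given estimator of the DIF vector has maximum error at least $c\Delta(cu_N)$ with probability greater than $\delta$.*

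**Corollary 1.** *In the ranges of Theorem 2(a), the minimax sample complexity over $\mathcal P(\kappa)$ has the order in (1), and Algorithm 2 attains it. If $J$ and $\kappa\le J/3$ vary with $N$, uniformly consistent estimation in the maximum norm is possible if and only if*
$$N/\log J\to\infty\quad\text{and}\quad N\kappa^2/J\to\infty.$$

### 3.3 Statistical Inference

The function $\Delta$ is unknown, but the data supply a substitute. Define $\hat I(u)$ as in (6), with $\hat h$ in place of $h$, and let $|\hat I(u)|$ be its length.

**Corollary 2.** *There are $C_1,C_2$, depending only on $B$, such that $\hat R=C_2\{\varepsilon_N+|\hat I(C_1u_N)|\}$ has the following property. Under the conditions of Theorem 1, with probability at least $1-\delta$,*
$$\|\hat\Xi-\Xi\|_\infty\le\hat R\le C\{\varepsilon_N+\Delta(Cu_N)\}.$$

The intervals $\hat\gamma_j\pm\hat R$ therefore cover simultaneously over all of $\mathcal P$, however small the margin or the nonzero effects. Flagging the items with $|\hat\gamma_j|>\hat R$ controls the familywise error rate at $\delta$. The intervals may be wide or infinite when the margin is small. Once $\kappa(\Xi)>Cu_N$, their length is at most $C\varepsilon_N$ on the same event.

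## 4 Related Works and Extensions

### 4.1 Related Works

The model, the ML1 condition and the final least absolute deviations step are due to Chen et al. (2023). Ouyang et al. (2025) prove consistency under a multi-group version of the condition. The closest later work is Ouyang et al. (2024), who prove consistency and asymptotic normality of a joint maximum likelihood estimator under an ML1 condition. Their model is broader than ours, with several factors, covariates and response types. Ouyang et al. (2026) allow high-dimensional covariates, and their guarantee for the initial estimator assumes $o(\min\{N,J\})$ DIF items. To our knowledge, no earlier work gives the threshold $N\asymp J/\kappa^2$ or an estimator attaining it.

Optimal inference for a common location under mean-shift contamination is studied by Kotekal and Gao (2025) and Wang et al. (2026). There the observations count equally in defining the majority. Here the weights are unknown slopes in a nonlinear latent variable model, and this produces the second term of (1).

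Several of our devices have precedents. Complex noise was used to remove bias by Stefanski (1989) and Novick and Stefanski (2002). Keeping only products of distinct observations underlies higher-order influence functions (Robins et al., 2008). High-order corrections for incidental parameters are developed by Dhaene and Weidner (2023), Bonhomme et al. (2024) and Beyhum et al. (2026). Localizing respondents by an observed score follows Ramsay (1991). The Lipschitz extension in our concentration argument is as in Combes (2015), and Theorem 2(b) is a two-point modulus bound in the sense of Donoho and Liu (1991).

### 4.2 Extensions

For long tests, normality can be dropped. Let the trait in group $g$ have an unknown law $G_g$. Assume only that, for some unknown $u_g\in[-B,B]$,
$$G_g([-B,u_g])\ge1/B,\qquad G_g([u_g+1/B,B])\ge1/B.\tag{16}$$
Every nondegenerate law satisfies (16) for some $B$, including discrete and heavy-tailed laws.

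**Theorem 3.** *Assume (2), (4), (16), the group-size condition and the bounds on the item parameters in (3). There is an estimator, depending only on $B$, such that for $0<\delta\le1/8$ and $N\ge C\log(J/\delta)$, with probability at least $1-\delta$,*
$$\|\hat\gamma-\gamma\|_\infty\le C\{\varepsilon_N+e^{-cJ}+\Delta(Cu_N+Ce^{-cJ})\}.$$

If $J\ge C\log N$, the exponential terms can be dropped. The laws $N(0,1)$ and $N(1,1)$ used to prove Theorem 2(a) satisfy (16). Hence (1) remains sharp in this range with unknown trait distributions.

## 5 Discussion

We have found the exact order of the sample size needed to estimate DIF effects under the ML1 condition. At fixed confidence, the lack of anchors does not affect the rate $\sqrt{\log J/N}$ once the margin exceeds a constant multiple of $\sqrt{J/N}$. Below that order, no estimator is uniformly consistent.

The results have limits. The bound $B$ is taken as known, and the constants have not been optimized or evaluated. Algorithm 1 is defined through exact expectations over auxiliary variables, and we have not implemented it. Our estimator also differs from the marginal likelihood estimator of Chen et al. (2023), and we do not determine whether theirs attains (1). Sharp thresholds for multidimensional traits and non-uniform DIF are not addressed here.

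# Appendix

We use the following standard facts.

- **McDiarmid's inequality.** If a function $g$ of $m$ independent variables changes by at most $b$ when one variable changes, then $P(|g-Eg|>b\sqrt{m\omega/2})\le2e^{-\omega}$. For sums this is Hoeffding's inequality.
- **Testing inequalities.** For any event $A$,
$$\mathrm{KL}(P\|Q)\ge P(A)\log\frac1{Q(A)}-\log2,\qquad P(A)+Q(A^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.\tag{A.1}$$
The first follows from data processing. The second is the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2).

## A Proofs of Propositions and Theorems

**Proof of Proposition 1.** Reparametrize an item by its slope $a$ and its mean $p=E\Lambda(aZ+d)$, where $Z\sim N(0,1)$. This is a smooth diffeomorphism onto $(0,\infty)\times(0,1)$. Work on a compact rectangle containing the image of $\mathcal K$.

Let $M_{jk}=E[P_j(Z)P_k(Z)]$ and $V_j=\Lambda'(a_jZ+d_j)$. At fixed means,
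$$\frac{\partial M_{jk}}{\partial a_j}=E\left[V_j\Big(Z-\frac{E[V_jZ]}{EV_j}\Big)P_k(Z)\right].$$
This is $EV_j$ times the covariance of two strictly increasing functions under the law tilted by $V_j$. It is therefore positive, and lies in $[c,C]$ by compactness.

Take two parameter values for a triple of items and integrate along the segment joining them. The differences satisfy $M-M'=A(a-a')+O(\|p-p'\|_\infty)$, where
$$A=\begin{pmatrix}A_1&A_2&0\\A_3&0&A_4\\0&A_5&A_6\end{pmatrix},\qquad A_1,\dots,A_6\in[c,C].$$
Since $\det A=-(A_1A_4A_5+A_2A_3A_6)$, the inverse of $A$ is bounded. The parameters on $\mathcal K^3$ are thus a Lipschitz function of the six moments.

The fitted moments are within twice the sampling error of the true moments. Hoeffding's inequality and a union bound over at most $12J$ moments give the claim for the fitted pairs. The remaining estimates are Lipschitz functions of those pairs. ∎

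Proposition 2 needs two lemmas. For a function $\Psi$ on the open unit ball of a normed space, write $\Psi^\circ(F)=\Psi(F)$ if $\|F\|\le1/2$, and $\Psi^\circ(F)=0$ otherwise.

**Lemma 1.** *Let $V$ be a finite-dimensional complex normed space. Let $\Psi$ be holomorphic with $|\Psi|\le1$ on its open unit ball. Let $X_i$ be finitely valued random elements of $V$ and $z_i$ be multipliers, all independent. For fixed $F_0\in V$, put*
$$F=F_0+\sum_{i=1}^nz_iX_i,\qquad\bar F=F_0+\sum_{i=1}^nz_iEX_i.$$
*Suppose that $\|F\|\le L$ almost surely, where $L\ge1$. With $q=P(\|F\|>1/4)$ and $\alpha=\log2/\log(4L)$,*
$$|E\Psi^\circ(F)-E\Psi^\circ(\bar F)|\le14Lq^\alpha.$$

**Proof.** Let $Q_k$ be the Taylor polynomial of $\Psi$ at zero, of degree $k$. Expand $Q_k(F)$ in the $z_i$. By (7), every term of degree at least two in some $z_i$ has mean zero. The other terms are affine in each $X_i$. By independence, $EQ_k(F)=EQ_k(\bar F)$.

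Cauchy's estimate on complex lines bounds the homogeneous term of degree $m$ by $\|F\|^m$. Hence $|\Psi^\circ-Q_k|\le2^{-k}$ on the ball of radius $1/2$. On the rest of the ball of radius $L$, it is at most $(k+1)L^k\le(2L)^k$.

Since $\bar F=E[F\mid z]$, we have $\|\bar F\|\le L$ and $\|\bar F\|\le1/4+LP(\|F\|>1/4\mid z)$. Markov's inequality gives $P(\|\bar F\|>1/2)\le4Lq$. The difference in the lemma is therefore at most
$$2^{1-k}+(1+4L)q(2L)^k.$$
Take $k=\lfloor\log(1/q)/\log(4L)\rfloor$. This gives the bound $(3+4L)2^{-k}\le14Lq^\alpha$. If $q=0$, let $k\to\infty$. ∎

We apply Lemma 1 to spaces of maps. For a holomorphic map $F$ on a polydisc $\{\|x\|_\infty<\varrho\}$, let $\|F\|_\star$ be the largest of $\sup\|F\|_\infty/\varrho$ and the suprema of the absolute row and column sums of its Jacobian.

If $\|F\|_\star<1$, its iterates converge to a unique fixed point $\operatorname{fix}F$. Convergence is uniform when $\|F\|_\star$ is bounded away from one. Hence $\operatorname{fix}F$ is holomorphic in any parameter on which $F$ depends holomorphically. If $\|F\|_\star\le1/2$, then
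$$\|\operatorname{fix}F-x\|\le2\|F(x)-x\|\tag{A.2}$$
for every $x$ in the polydisc, in both the maximum norm and the $\ell_1$ norm. We write $\|x\|_{\rm av}=J^{-1}\sum_{j,l}|x_{jl}|$.

**Lemma 2.** *Assume (S1). Take $\rho$ sufficiently small in terms of $c_0$, and then $J$ sufficiently large. The score $\varphi(y;\cdot)$ is uniformly bounded and holomorphic on $D$, and has the following properties. Here $C_0$ depends only on $c_0$, while $C,c$ may also depend on $\rho$.*

*(a) If $y,y'$ differ in one coordinate, then $\|\varphi(y;x)-\varphi(y';x)\|_{\rm av}\le C/J$.*

*(b) For all $y$ and $x\in D$,*
$$\Big|\frac{\partial\varphi_{jl}}{\partial x_{kl'}}+H_{jl}(y)1_{\{(k,l')=(j,l)\}}\Big|\le\Big(C_0\rho H_{jl}(y)+\frac CJ\Big)\Big(1_{\{k=j\}}+\frac1J\Big).$$

*(c) Let $x\in D$ be real with zero column sums, and let $t^\circ\in\mathbb R$. If the $Y_k$ are independent with means $f_k(x,t^\circ)$, then $|E\varphi_{jl}(Y;x)|\le Ce^{-cJ}$.*

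*(d) If the $Y_k$ are independent and $|J^{-1}\sum_kEY_k-s_l|\le\rho/2$, then $EH_{jl}(Y)\ge1/2$.*

**Proof.** In this proof, constants in $O(\cdot)$ depend only on $c_0$. By (S1), $m_{kl}\ge c_0^2/2$. Also, $f_k$ is holomorphic with bounded derivatives in a fixed neighborhood of $(0,l)$, and $f_k(x,l)=\tilde p_{kl}+x_{kl}$. For $x\in D$ and $|t|<\rho'$, it follows that
$$\partial_tf_k(x,l+t)=m_{kl}+O(\rho),\qquad \partial_{x_{kl'}}f_k(x,l+t)=1_{\{l'=l\}}+O(\rho).\tag{A.3}$$

Suppose that $|U_2|\le10\rho$ and $|U_3|\le2\rho$, as is the case when $W>0$. Since $|\zeta_k|\le4$,
$$|\Phi(0)|\le15\rho/m_l\le\rho'/8,\qquad\Phi'(t)=-U_3/m_l+O(\rho)=O(\rho).$$
For small $\rho$ we get $|\Phi'|\le1/8$, and hence $\|\Phi\|_\star\le1/4$. Thus $\hat t$ exists, is unique, and is holomorphic in $x$. As $W$ does not depend on $x$, the score is bounded and holomorphic. Without any restriction on $U_2,U_3$, we still have $\|\Phi\|_\star\le C$.

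(a) Changing $y_k$ changes $W$ and $\Phi$ by at most $C/J$. If both values of $W$ are positive, (A.2) shows that $\hat t$ changes by at most $C/J$. If one is zero, the other is at most $C/J$. So $\varphi_{jl}$ changes by at most $C/J$ for $j\ne k$, and by at most $C$ for $j=k$.

(b) Implicit differentiation and (A.3) give
$$\frac{\partial\hat t}{\partial x_{kl'}}=\frac{1_{\{l'=l\}}(1-\zeta_k)+O(\rho)}{Jm_l}.$$
Consequently the total derivative of $f_j(x,l+\hat t)$ in $x_{kl'}$ is
$$1_{\{(k,l')=(j,l)\}}+\frac{m_{jl}}{Jm_l}1_{\{l'=l\}}(1-\zeta_k)+O(\rho)\Big(1_{\{k=j\}}+\frac1J\Big).$$
Multiply by $-W$ and take $E_*$. For $k=j$, the middle term contributes at most $C/J$. For $k\ne j$, delete the $k$th summands from $U_1,U_2,U_3$. This changes $W$ by at most $C/J$ and makes it independent of $\zeta_k$. Since $E\zeta_k=1$, we get $|E_*[W(1-\zeta_k)]|\le C/J$. The middle term then contributes at most $C/J^2$.

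(c) Put $u=J^{-1}\sum_kEY_k-s_l$. Over both $Y$ and the auxiliary draws, $U_1$ and $U_2$ have mean $u+O(1/J)$, and $U_3$ has mean $O(1/J)$. By Hoeffding's inequality, all three are within $\rho/4$ of their means, except with probability $Ce^{-cJ}$. If $|u|>3\rho$, then $W=0$ outside this exceptional event, which proves the claim.

Suppose now that $|u|\le3\rho$, and put $t^*=t^\circ-l$. The function $t\mapsto J^{-1}\sum_kf_k(x,l+t)-s_l$ is increasing on $\mathbb R$ and vanishes at zero. Its derivative is at least $m_l/2$ on $(-\rho',\rho')$. Its value at $t^*$ is $u$, and $m_l\rho'/2\ge60\rho$. Hence $|t^*|<\rho'$.

On the unit ball of the span of $1$, $t$ and the functions $f_k(x,l+t)$, define
$$\Psi(\Phi)=f_j(x,l+\operatorname{fix}\Phi)-f_j(x,t^\circ).$$
Except with probability $Ce^{-cJ}$, we have $|U_2|\le5\rho$ and $|U_3|\le\rho$. On that event $\|\Phi\|_\star\le1/4$, and the integrand in (10) equals
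$$\chi(|U_1|/\rho)\{Y_j-EY_j-\Psi^\circ(\Phi)\}.$$
The part involving $Y_j-EY_j$ has mean zero, because $U_1$ is independent of $Y_j$.

For the other part, let $\mathcal G$ be generated by $\xi$ and the $Y_k$ with $\xi_k=1$. Then $U_1$ is $\mathcal G$-measurable. Apply Lemma 1 conditionally on $\mathcal G$ to the summands of (9) with $\xi_k=0$, $k\ne j$. The map $\bar\Phi$ has $f_k(x,l+t^*)$ in place of $Y_k$, so it fixes $t^*$. Therefore $\Psi^\circ(\bar\Phi)=0$ for all values of the multipliers. By Jensen's inequality,
$$E\big|E[\Psi^\circ(\Phi)\mid\mathcal G]\big|\le C\,P(\|\Phi\|_\star>1/4)^\alpha\le Ce^{-cJ}.$$

(d) The concentration statement at the start of (c) uses only independence. When $|u|\le\rho/2$, it gives $P(W=1)\ge1-Ce^{-cJ}\ge1/2$. ∎

**Proof of Proposition 2.** Choose $\rho$ so that Lemma 2 applies, $16C_0\rho\le1/32$, and $\operatorname{Re}w_j\ge c_0/2$ on $D$. Then $\hat w_j>0$, and $\lambda a_j=w_j(x^*)$ gives $c\le\lambda\le C$. Lemma 2(c), applied at $x=0$ and $x=x^*$, gives
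$$\|\tilde\nu\|_\infty+\sup_\theta\|E[\varphi(Y;x^*)\mid\theta]\|_\infty\le Ce^{-cJ}.\tag{A.4}$$
In particular, $\Gamma\le Ce^{-cJ}$.

*Step 1: contraction.* By (S3) and Lemma 2(d), $\pi_{jl}=EH_{jl}(Y)\ge c_1/2$. Except with probability $CJe^{-cn}$, all the ratios $\pi_{jl}/\tilde\pi_{jl}$ are within $1/32$ of one. Condition on such a second part of the sample. Lemma 2 then gives $\|F\|_\star\le C$ for all data and multipliers.

By Hoeffding's inequality and (A.4), for $J_0$ large, the following hold for all $j,l$, except with probability $CJe^{-cn}$:
$$\Big|1-\frac{\sum_iz_iH_{jl}(Y_i)}{n\tilde\pi_{jl}}\Big|\le\frac1{16},\qquad\frac{\sum_iH_{jl}(Y_i)}{n\tilde\pi_{jl}}\le2,\qquad\|F(x^*)-x^*\|_\infty\le\frac\rho{32}.$$
On this event, Lemma 2(b) bounds every absolute row and column sum of the Jacobian of $F$ by
$$1/16+16C_0\rho+C/J\le1/8.$$
Using (S2), we get $\sup_D\|F\|_\infty\le\rho/16+\rho/32+17\rho/128<\rho/4$. Hence
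$$q:=P(\|F\|_\star>1/4)\le CJe^{-cn}.$$

Let $\mathbf Y$ and $\boldsymbol\theta$ be the responses and traits in the third part. Let $q_Y$ and $q_\theta$ be the conditional probabilities of $\{\|F\|_\star>1/4\}$ given $\mathbf Y$ and given $\boldsymbol\theta$. By Markov's inequality, both are at most $\sqrt q$, except with probability $2\sqrt q$. Since $n\ge C(\omega+\log J)$, with probability at least $1-e^{-\omega}$,
$$q_Y+q_\theta+q_\theta^\alpha\le(nJ)^{-1/2}.\tag{A.5}$$
Here $\alpha\ge c$ is the exponent in Lemma 1 for the bound $\|F\|_\star\le C$.

All possible maps $F$ lie in the finite-dimensional space spanned by the identity and the $2^J$ maps $((\varphi_{jl}(y;\cdot)-\tilde\nu_{jl})/\tilde\pi_{jl})_{j,l}$. On its unit ball, define the bounded holomorphic function
$$\Psi(F)=\frac1J\sum_jv_j\{w_j(\operatorname{fix}F)-w_j(x^*)\}.$$
When $\|F\|_\star\le1/2$, the projections in Algorithm 1 are inactive and $\|\hat x-\operatorname{fix}F\|_\infty\le\rho/(NJ)$. Therefore
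$$\Big|\frac1J\sum_jv_j(\hat w_j-\lambda a_j)-\operatorname{Re}E_z\Psi^\circ(F)\Big|\le\frac C{NJ}+Cq_Y.\tag{A.6}$$

*Step 2: conditional mean.* Apply Lemma 1 conditionally on $\boldsymbol\theta$, so that $\bar F=E[F\mid\boldsymbol\theta,z]$. Put
$$R_{jl}(\theta)=\{E[\varphi_{jl}(Y;x^*)\mid\theta]-\tilde\nu_{jl}\}/\tilde\pi_{jl}.$$
Then $\bar F(x^*)-x^*=n^{-1}\sum_iz_iR(\theta_i)$. By (A.2),
$$|\Psi^\circ(\bar F)|\le C\Big\|\frac1n\sum_iz_iR(\theta_i)\Big\|_{\rm av}.$$
We have $\|R(\theta)\|_\infty\le Ce^{-cJ}$ and $\|ER(\theta)\|_\infty\le C\Gamma$. A variance bound in each coordinate gives
$$E_z\Big\|\frac1n\sum_i(z_i-1)R(\theta_i)\Big\|_{\rm av}\le Ce^{-cJ}/\sqrt n.$$
With probability at least $1-e^{-\omega}$, Hoeffding's inequality gives
$$\Big\|\frac1n\sum_iR(\theta_i)\Big\|_\infty\le C\Gamma+Ce^{-cJ}\sqrt{(\omega+\log J)/n}.$$
On that event,
$$\big|E[\Psi^\circ(F)\mid\boldsymbol\theta]\big|\le Cq_\theta^\alpha+C\Gamma+C\sqrt{\omega/(nJ)}.\tag{A.7}$$

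*Step 3: fluctuation.* For fixed $z$, let $\mathcal A_z$ be the set of response matrices for which $\|F\|_\star\le1/2$. By Lemma 2(a) and (A.2), $\operatorname{Re}\Psi(F)$ is $C/(nJ)$-Lipschitz on $\mathcal A_z$ in the Hamming distance $d_H$. Extend it to all matrices by
$$g_z(\mathbf Y)=\min_{\mathbf Y'\in\mathcal A_z}\Big\{\operatorname{Re}\Psi(F_{\mathbf Y',z})+\frac{C\,d_H(\mathbf Y,\mathbf Y')}{nJ}\Big\},$$
with $g_z=0$ if $\mathcal A_z$ is empty. This function is uniformly bounded and has the same Lipschitz constant. The same is true of $g=E_zg_z$. Moreover,
$$|g(\mathbf Y)-\operatorname{Re}E_z\Psi^\circ(F)|\le Cq_Y,\qquad \big|E[g\mid\boldsymbol\theta]-\operatorname{Re}E[\Psi^\circ(F)\mid\boldsymbol\theta]\big|\le Cq_\theta.$$
Given $\boldsymbol\theta$, the $nJ$ responses are independent. McDiarmid's inequality gives
$$|g-E[g\mid\boldsymbol\theta]|\le C\sqrt{\omega/(nJ)}$$
with probability at least $1-2e^{-\omega}$. Together with (A.5)–(A.7), this proves (13).

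For (14), the contraction argument of Step 1 also applies with $z_i\equiv1$. Use (A.2) at $x^*$ in the maximum norm, and bound $F(x^*)-x^*$ by Hoeffding's inequality. ∎

**Proof of Theorem 1 and Corollary 2.** Take $\omega=\log(C/\delta)$, which is at most a constant multiple of $\log(1/\delta)$. Condition on a first part of the sample for which the bounds of Proposition 1 hold. Suppose first that $J\ge J_0$.

*Step 1: admissibility.* Write $\tilde\eta=(\tilde a_j,\tilde d_j)_j$. Its pairs lie in $\mathcal K$, so (S1) holds with $c_0$ depending only on $B$. This fixes $\rho$.

Consider any item parameters $\eta$ with $\|\eta-\tilde\eta\|_\infty\le\epsilon_1$, for a small constant $\epsilon_1$. Their average response function $\tau_\eta$ has derivative at least $c$ on $[-1,2]$, and $|\tau_\eta(l)-s_l|\le C\epsilon_1$. Thus $|\tau_\eta^{-1}(s_l)-l|\le C\epsilon_1$. The corresponding target $x(\eta)$ satisfies $\|x(\eta)\|_\infty\le C\epsilon_1\le\rho/16$.

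Since $N\ge C\log(J/\delta)$, the true $\eta$ is within $\epsilon_1/2$ of $\tilde\eta$. This proves (S2). Condition (S3) follows because $\tau$ is Lipschitz and the normal density is bounded below on $[-1,2]$.

*Step 2: centering.* Put $\nu(\eta)=E_\eta\varphi(Y;x(\eta))$, with a standard normal trait. Then $\tilde\nu=\nu(\tilde\eta)$, and Lemma 2(c) gives $\|\nu(\eta)\|_\infty\le Ce^{-cJ}$ on the ball above.

Fix a direction $\dot\eta$ with $\|\dot\eta\|_\infty=1$, and let $\psi(s)=\nu_{jl}(\tilde\eta+s\dot\eta)$ for $|s|\le\epsilon_1$. By implicit differentiation, $s\mapsto x(\tilde\eta+s\dot\eta)$ has first and second derivatives bounded in the maximum norm. By Cauchy's estimates, the same holds after composition with $\varphi_{jl}(y;\cdot)$. The first two derivatives of the log-likelihood of $y$ given $\theta$ are bounded by $J(1+|\theta|)$ and $J(1+|\theta|)^2$. Hence $|\psi''|\le CJ^2$.

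For $|s|\le\epsilon_1/2$ and $0<b\le\epsilon_1/2$, Taylor's formula gives
$$|\psi'(s)|\le\frac2b\sup|\psi|+\frac b2\sup|\psi''|.$$
Take $b=\epsilon_1e^{-cJ/2}/2$. After decreasing $c$, we obtain $|\psi'(s)|\le Ce^{-cJ}$. At the true $\eta$, it follows that
$$J\Gamma\le CJe^{-cJ}\|\eta-\tilde\eta\|_\infty\le CJe^{-cJ}\varepsilon_N\le Cu_N.$$

Proposition 2 now gives constants $C_1$ and $\lambda_0>0$ with the following property. For any four fixed sign vectors $v$, with overall probability at least $1-\delta$, the bounds of Proposition 1 hold, $\lambda\ge\lambda_0$, and
$$\max_j|\tilde r_j-r_j|\le\epsilon:=C_1\varepsilon_N,\qquad\Big|\sum_jv_j(\hat w_j-\lambda a_j)\Big|\le\bar u:=C_1u_N.\tag{A.8}$$
For $J<J_0$, the same statement follows from Proposition 1 with $\lambda=1$.

*Step 3: the median.* For $b\in\mathbb R$, let $v_j=1$ if $\gamma_j/a_j\le b$, and $v_j=-1$ otherwise. Then $\sum_jv_ja_j=h'_+(b)$, and every item with $v_j=1$ has $\tilde r_j\le\beta+b+\epsilon$. The weights are positive, so (A.8) for this $v$ gives the first of
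$$\hat h'_+(\beta+b+\epsilon)\ge\lambda h'_+(b)-\bar u,\qquad\hat h'_-(\beta+b-\epsilon)\le\lambda h'_-(b)+\bar u.\tag{A.9}$$
The second is obtained symmetrically. The sign vectors depend only on $\Xi$ and $b$.

First use (A.9) at $b=0$. It gives $\hat h'_+(\beta+\epsilon)\ge-\bar u$ and $\hat h'_-(\beta-\epsilon)\le\bar u$. So the interval $\hat I(\bar u)$ meets $[\beta-\epsilon,\beta+\epsilon]$. It also contains $\hat\beta$, whence
$$|\hat\beta-\beta|\le|\hat I(\bar u)|+\epsilon.$$

Next put $u=2\bar u/\lambda_0$. If $\Delta(u)<\infty$, write $I(u)=[b_-,b_+]$. Since $h$ is piecewise linear, $h'_+(b_+)>u$ and $h'_-(b_-)<-u$. Use the first inequality of (A.9) at $b_+$ and the second at $b_-$. They give
$$\hat I(\bar u)\subset[\beta+b_--\epsilon,\ \beta+b_++\epsilon].$$
Hence $|\hat I(\bar u)|\le2\Delta(u)+2\epsilon$, which is also trivially true if $\Delta(u)=\infty$. Since $\gamma_j=a_j(r_j-\beta)$, both results follow from Proposition 1. ∎

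**Proof of Theorem 2.** Revealing the standardized traits can only increase the Kullback–Leibler divergence. Two Bernoulli laws with logits $u,u'$ have divergence at most $(u-u')^2/8$. In particular, suppose that two parameters share $\sigma$ and all $d_j,r_j$, and that one of them satisfies (3). Then
$$\mathrm{KL}\le CN\sum_j(a_j-a'_j)^2.\tag{A.10}$$

(a) Take $a_j=\sigma=1$ and $d_j=\beta=0$. Let $Q_0$ be the law with $\gamma=0$. Let $Q_j$ be the law with $\gamma_j=3\varepsilon$ and all other effects zero. All margins are at least $J-2\ge\kappa$.

Let $A_j$ be the event that the estimate is within $\varepsilon$ of the DIF vector of $Q_j$. The events $A_0,\dots,A_J$ are disjoint, so $Q_0(A_j)\le\delta/J$ for some $j\ge1$. By (A.1),
$$\tfrac98N\varepsilon^2\ge\mathrm{KL}(Q_j\|Q_0)\ge(1-\delta)\log(J/\delta)-\log2\ge\tfrac12\log(J/\delta).$$

For the second term, partition the items into $S_0,S_1$, with sizes in $[J/3,2J/3]$. Take $d_j=0$, $\sigma=1$, and $r_j=l$ on $S_l$. Define
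$$a_j^\pm=\frac{J\pm\kappa}{2|S_0|}\ \ (j\in S_0),\qquad a_j^\pm=\frac{J\mp\kappa}{2|S_1|}\ \ (j\in S_1).$$
Put $\beta^+=0$, $\beta^-=1$ and $\gamma_j^\pm=a_j^\pm(r_j-\beta^\pm)$. All slopes lie in $[1/2,2]$, and both parameters have margin exactly $\kappa$. Their DIF vectors are at distance at least $1/2>2\varepsilon$.

Since $|a_j^+-a_j^-|\le3\kappa/J$, (A.10) and (A.1) give
$$CN\kappa^2/J\ge\mathrm{KL}\ge\log\frac1{4\delta}\ge\tfrac13\log(1/\delta).$$

(b) Let $u=cu_N$ with $c$ small, and let $A=\sum_ja_j\ge J/B$. Then $2u/A\le1/2$. There is nothing to prove if $\Delta(u)=0$. Otherwise we may assume, by symmetry, that $\Delta(u)$ is the right endpoint $b_+$ of $I(u)$.

For $s\in(u/A,2u/A)$, put $a'_j=(1-s)a_j$ if $\gamma_j/a_j<b_+$, and $a'_j=(1+s)a_j$ otherwise. The function $b\mapsto\sum_ja'_j|\gamma_j/a_j-b|$ has left derivative $h'_-(b_+)-sA<0$ at $b_+$. The slopes of its linear pieces are affine in $s$, and are nonzero at $s=0$ by (4). We can therefore choose $s$ so that it has a unique minimizer $b'$. This minimizer satisfies $b_+\le b'\le B^2$.

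Set $\beta'=\beta+b'$ and $\gamma'_j=a'_j(\gamma_j/a_j-b')$, and keep $d_j$ and $\sigma$. The resulting $\Xi'$ satisfies (4) and the stated bounds, and has the same $r_j$ as $\Xi$. By (A.10), for $c$ small,
$$\mathrm{KL}\le CNJs^2\le Cc^2\log(1/\delta)<\log\frac1{4\delta}.$$
By (5), some item has $\gamma_j=0$. For this item, $|\gamma'_j|\ge\Delta(u)/(2B)$. Apply the second inequality of (A.1) to the event $\{|\hat\gamma_j|\ge\Delta(u)/(4B)\}$. The two error probabilities sum to more than $2\delta$. ∎

**Proof of Corollary 1.** If (1) holds with a large constant, then $\Delta(Cu_N)=0$ on $\mathcal P(\kappa)$ and $C\varepsilon_N\le\varepsilon$. Thus Theorem 1 gives sufficiency, and Theorem 2(a) gives necessity. For the last assertion, apply these bounds with fixed but arbitrarily small $\varepsilon$ and $\delta$. ∎

## B Unknown Trait Distributions

**Proof of Theorem 3.** For $J<J_0$, take $\hat\gamma=0$. The bound then holds after enlarging $C$. Assume that $J\ge J_0$.

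The sign recovery of Section 2.2 remains valid. Indeed, for an independent copy $\theta'$ and $j\ne1$,
$$2\operatorname{Cov}(Y_1,Y_j)=E[\{P_1(\theta)-P_1(\theta')\}\{P_j(\theta)-P_j(\theta')\}],$$
which has the sign of $a_j$ and modulus at least $c$ by (16).

*Step 1: an admissible start.* Work in either group, using the intercepts $d_j+\gamma_j$ in the focal group. There is $c_2>0$, depending only on $B$, such that
$$\tau([-B,B])\subset[2c_2,1-2c_2],\qquad\tau(u_g+1/B)-\tau(u_g)\ge2c_2.$$
On $[c_2/2,1-c_2/2]$, the function $\tau^{-1}$ is bounded and Lipschitz, with constants depending only on $B$.

Let $\epsilon$ be a small constant with $1/\epsilon$ an integer. For $s$ in the grid $\{0,\epsilon,\dots,1\}$, put $K_s(u)=\chi(|u-s|/\epsilon)$. Let $S=J^{-1}\sum_jY_j$, so that $E|S-\tau(\theta)|\le J^{-1/2}$.

On the first part of the group, compute the sample means of $K_s(S)$ and $K_s(S)Y_j$. For $J_0$ large, with probability at least $1-CJe^{-cN}$, they are all within $\epsilon^3$ of $EK_s(\tau(\theta))$ and $E[K_s(\tau(\theta))P_j(\theta)]$. Work on this event.

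Choose grid points $\tilde s_0,\tilde s_1\in[c_2,1-c_2]$, with $\tilde s_1-\tilde s_0\ge c_2$, at which the sample mean of $K_s(S)$ is at least $\epsilon/(2B)$. Such points exist: the image under $\tau$ of each interval in (16) puts mass at least $\epsilon/B$ in some grid cell, whose left endpoint will serve. Let $\tilde p_{jl}$ be the ratio of the sample means of $K_{\tilde s_l}(S)Y_j$ and $K_{\tilde s_l}(S)$.

For any such choice, $EK_{\tilde s_l}(\tau(\theta))\ge\epsilon/(4B)$. The kernel vanishes beyond distance $2\epsilon$ from $\tilde s_l$. Hence
$$|\tilde p_{jl}-P_j(\tau^{-1}(\tilde s_l))|\le C_3\epsilon,\qquad|s_l-\tilde s_l|\le C_3\epsilon,$$
where $C_3$ does not depend on $\epsilon$. The second bound is the average of the first over $j$.

Thus (S1) holds with a constant $c_0$ that is the same for all small $\epsilon$. This fixes $\rho$. Taking $\epsilon$ small relative to $\rho$ then gives (S2), and gives (S3) with $c_1=\epsilon/(4B)$. If no suitable grid points exist or (S1) fails, the estimator returns zero.

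*Step 2: estimation.* Run Algorithm 1 in both groups with $\tilde\nu=0$. Let $\hat\alpha_{jl}^{g}$ be the real part of $\operatorname{logit}(\tilde p_{jl}+\hat x_{jl}(1,\dots,1))$ in group $g$. By (14), it estimates $a_j\theta^{(l)}_g+d_j+g\gamma_j$ with error at most $C(\varepsilon_N+e^{-cJ})$. Put
$$\hat a_j=\hat\alpha^0_{j1}-\hat\alpha^0_{j0},\qquad\hat r_j=(\hat\alpha^1_{j0}-\hat\alpha^0_{j0})/\hat a_j,\qquad\hat\gamma_j=\hat a_j(\hat r_j-\hat b),$$
where $\hat b$ is a median of the $\hat r_j$ with the reference-group weights $\hat w_j$.

Let $\lambda\in[c,C]$ be the scale factor of the reference group. Then $\hat a_j/\lambda$ estimates $a_j$, and $\lambda\hat r_j$ estimates $\theta_1^{(0)}-\theta_0^{(0)}+\gamma_j/a_j$. Both errors are at most $C(\varepsilon_N+e^{-cJ})$. By (13), each fixed signed sum of the weights has error at most $C(u_N+e^{-cJ})$.

These are the bounds (A.8), with the exponential terms added and with $\theta_1^{(0)}-\theta_0^{(0)}$ in place of $\beta$. Step 3 of the proof of Theorem 1 completes the proof. ∎
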